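# Number of Mass Points of Optimal Inputs for a Peak-Limited Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $M$-user Gaussian multiple access channel (GMAC) with peak-limited users, such as energy harvesting nodes that cannot store energy. Let the noise have unit variance and let all amplitudes be at most $A$. We show that the whole capacity region is achieved by time sharing among inputs with $O(1+A^2+A\sqrt{\ln M})$ mass points per user. The bound applies state by state to harvesting nodes whose energies are known to all encoders and the decoder. Its dependence on $M$ is best possible. For equal amplitudes, any fixed $A$ and all sufficiently large $M$, the sum capacity is achieved only if $M-1$ users send equiprobable antipodal symbols. The remaining user then has a unique optimal distribution, with $(1+o(1))(A/\pi)\sqrt{\ln M}$ mass points. For equal amplitudes and symmetric inputs, $M-1$ antipodal users are optimal for every $M\ge2$.

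**Keywords:** Gaussian multiple access channel, peak power constraint, energy harvesting, discrete inputs.

## I. Introduction

A harvesting node without a buffer can spend in a slot only the energy that arrives in that slot. Such nodes therefore form a peak-limited GMAC when they share a receiver. Rajesh, Deekshith and Sharma [1] studied this model. Their main theorem states that discrete inputs achieve the boundary of the capacity region. It does not say how large the constellations are or what they look like.

In this paper we bound the constellation sizes over the whole region, for any number of users and any amplitudes. For equal amplitudes and sufficiently many users we also determine the structure of all inputs that achieve the sum capacity. One user then needs about $(A/\pi)\sqrt{\ln M}$ points, so our bound has the right order in $M$. In particular, however small the common amplitude is, binary signalling by all users is suboptimal once $M$ is large.

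The related work is as follows. For one user, Smith [2] proved that the optimal input has finite support. Dytso et al. [3] bounded its size by $O(A^2)$ by counting zeros of analytic functions. The true order is now known to be $A^{4/3}$ [4]–[6]. For two users, finite support on the boundary of the region was proved by Ozel and Ulukus [7] and by Mamandipoor, Moshksar and Khandani [8]. These results are qualitative, and we know of no earlier bound on the support sizes for the GMAC. Ghavami and Lahouti [9] observed numerically that one of two equal users is antipodal at the sum rate optimum. High-SNR capacity bounds appear in [10].

Without noise, Ordentlich [11] showed that the entropy of a sum of independent symmetric variables on an interval is largest when one is uniform and the others are antipodal. Yu [12] gave a short proof, and Kovačević [13] studied finite alphabets. Our Theorem 3 is a version of Ordentlich's theorem with Gaussian noise.

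We borrow several techniques. The zero counting follows [3] and the growth estimates for exponential sums in [14]. The treatment of biased binary inputs uses ideas of Shepp and Olkin [15] and of Hillion and Johnson [16]. Toeplitz matrices were used for lower bounds on support size in [4].

Section II gives the model. Section III proves the general bound and applies it to harvesting nodes. Section IV treats equal amplitudes, and Section V concludes. Appendix A contains the proof for large $M$.

## II. Model and notation

The output in a slot is $W=X_1+\dots+X_M+N$, where $N$ has the standard Gaussian density $\varphi$ and $|X_i|\le A_i$. We put $A=\max_iA_i>0$ and $S_j=X_1+\dots+X_j$. Rates are in nats and $h$ denotes differential entropy.

The capacity region is the closed convex hull, over independent inputs, of the nonnegative rate vectors with $\sum_{i\in J}R_i\le I(X_J;W|X_{J^c})$ for all sets $J$ of users [17]. Given nonnegative weights, label the users so that $\lambda_1\ge\dots\ge\lambda_M\ge\lambda_{M+1}=0$, and let $\alpha_j=\lambda_j-\lambda_{j+1}$. For fixed inputs, successive decoding gives the largest value of $\sum_i\lambda_iR_i$, namely
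$$\sum_{j}\alpha_j\,[h(S_j+N)-h(N)].\tag{1}$$
Inputs that maximize (1) are called *$\lambda$-optimal*. They exist because (1) is weakly continuous on a compact set.

Fix $\lambda$-optimal inputs and a user $i$. For $j\ge i$, let $f_j$ and $r_j$ be the densities of $S_j+N$ and $S_j-X_i+N$. Define the entire function
$$g(x)=-\sum_{j\ge i}\alpha_j\int r_j(y-x)\ln f_j(y)\,dy.\tag{2}$$
Mixing a point mass into the law of $X_i$ and differentiating (1) gives the usual optimality condition [2]: *every point in the support of $X_i$ maximizes $g$ on $[-A_i,A_i]$.*

If an entire function $u$ has $k$ zeros in $|z-z_0|\le\rho$, then
$$\max_{|z-z_0|\le\rho}|u|\le2^{-k}\max_{|z-z_0|\le5\rho}|u|.\tag{3}$$
This follows by dividing out the zeros and applying the maximum principle. Zeros are always counted with multiplicity.

## III. Constellation size over the capacity region

### A. Fixed peak constraints

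***Theorem 1:*** There is an absolute constant $C$ such that, for any $\lambda$-optimal inputs, each user $i$ with $\lambda_i>0$ has a support of size at most
$$C\min\Big\{1+A^2+A\sqrt{\ln M},\ \ 1+A_i^2+\ln\Big(1+\sum_lA_l^2\Big)\Big\}.\tag{4}$$
Every point of the capacity region is achieved by time sharing among inputs that satisfy (4) for all users.

*Proof:* We may assume $A_i>0$. We count the zeros of $u=g''$. The main point is that $u$ almost satisfies a constant-coefficient differential equation of low order.

Let $V_j$ be $S_j-X_i$ minus its mean. Translating $f_j$ and $r_j$ together does not change $g$, so we take them to be the densities of $X_i+V_j+N$ and $V_j+N$. Put
$$v_j=\operatorname{Var}V_j,\quad b_j=1+A^2+v_j,\quad \delta=\sum_{j\ge i}\frac{\alpha_j}{b_j}>0,\quad \Omega=\frac1A+A+\sqrt{\ln M}.$$
Then $\ln b_j\le\ln(1+MA^2)\le\Omega^2$. Jensen's inequality gives
$$0\le-\ln f_j(y)\le C(b_j+y^2).\tag{5}$$
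Write $\|u\|_\rho=\max_{|z|\le\rho}|u(z)|$. Integration by parts and the Cramér–Rao inequality give
$$\|u\|_{A_i}\ge\mathbf E\,u(X_i)=\sum_{j\ge i}\alpha_j\int\frac{(f_j')^2}{f_j}\ge\delta.\tag{6}$$

*Step 1: A common set of frequencies.* Let $\Phi_j(t)=\mathbf Ee^{\mathrm itV_j}$. Its modulus is nonincreasing in $j$. If $\xi$ is the difference of two independent copies of $X_l$, then
$$|\mathbf Ee^{\mathrm itX_l}|^2=1-2\mathbf E\sin^2(t\xi/2)\le\exp\big(-2\mathbf E\sin^2(t\xi/2)\big).$$
For $|a-b|\le1$ we have $\sin^2a+\sin^2b\ge\frac12\sin^2(a-b)\ge\frac14(a-b)^2$. Since $|\xi|\le2A$, it follows that
$$|\Phi_j(t)\Phi_j(t')|\le e^{-v_j(t-t')^2/8}\qquad(|t-t'|\le1/A).\tag{7}$$

Divide $[-5\Omega,5\Omega]$ into $\lceil10A\Omega\rceil$ closed intervals $J$ of length at most $1/A$. For each $J$, take the largest $j$ with $\max_J|\Phi_j|\ge e^{-6\Omega^2}$, and let $\omega_J$ attain this maximum. If there is no such $j$, take any $\omega_J\in J$.

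Let $t\in J$ and $j\ge i$. If $|\Phi_j(t)|\ge e^{-6\Omega^2}$, then monotonicity gives $|\Phi_j(\omega_J)|\ge e^{-6\Omega^2}$ as well. By (7), $v_j(t-\omega_J)^2\le96\Omega^2$, and hence $b_j(t-\omega_J)^2\le100\Omega^2$. Otherwise $|\Phi_j(t)|\le b_j^{-6}$. In both cases the polynomial $\Pi(t)=\prod_J(t-\omega_J)^{12}$ satisfies
$$|\Pi(t)\Phi_j(t)|\le(10\Omega)^d\,b_j^{-6}\qquad(|t|\le5\Omega).\tag{8}$$
Here $d=\deg\Pi$, and $1+A^2\le d\le132A\Omega\le132\Omega^2$.

*Step 2: The differential inequality.* Let $L=\Pi(-\mathrm i\partial_z)$ and $|z|\le5A$. Fourier inversion gives
$$k_j(y,z):=L\partial_z^2r_j(y-z)=-\frac1{2\pi}\int t^2\Pi(t)\Phi_j(t)e^{-t^2/2-\mathrm it(y-z)}dt.$$
We have $|e^{\mathrm itz}|\le e^{50A^2+t^2/8}$. For $|t|\le5\Omega$ we use (8). For $|t|>5\Omega$ we use $|\Pi(t)|\le(2|t|)^d$, $e^{-t^2/4}\le b_j^{-6}$ and $\int|t|^{d+2}e^{-t^2/8}dt\le(C\sqrt d)^d$. Together these give
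$$\sup_y|k_j(y,z)|\le(C\Omega)^db_j^{-6}.\tag{9}$$

For complex $\zeta$,
$$\int(1+y^4)|\varphi(y-\zeta)|\,dy\le Ce^{|\zeta|^2}.\tag{10}$$
Cauchy's formula on a circle of radius $\sqrt d$ about $z$ therefore gives $\int(1+y^4)|\partial_z^k\varphi(y-z)|\,dy\le C^dd^{k/2}$ for $k\le d+2$. Expand $L$, convolve with the law of $V_j$, and use $\mathbf EV_j^4\le3v_j^2+4A^2v_j\le3b_j^2$. This yields
$$\int y^4|k_j(y,z)|\,dy\le(C\Omega)^db_j^2.\tag{11}$$
Now integrate $|k_j|$ against (5), using (9) for $|y|\le b_j^{3/2}$ and (11) elsewhere. The result is at most $(C\Omega)^d/b_j$. Summing with the weights $\alpha_j$,
$$\|Lu\|_{5A}\le(C\Omega)^d\delta.\tag{12}$$

*Step 3: Counting.* Let $\omega_1,\dots,\omega_d$ be the roots of $\Pi$. Set $u_0=u$ and $u_l=u_{l-1}'-\mathrm i\omega_lu_{l-1}$, so that $|u_d|=|Lu|$. Cauchy's estimates give
$$|u_l(0)|\le(5\Omega+d/A)^l\|u\|_A\le(137\Omega)^l\|u\|_A\qquad(l\le d).$$
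Iterating the identity $u_{l-1}(z)=e^{\mathrm i\omega_lz}u_{l-1}(0)+\int_0^ze^{\mathrm i\omega_l(z-\zeta)}u_l(\zeta)\,d\zeta$, we get for $|z|\le5A$
$$|u(z)|\le e^{5\Omega|z|}\Big(\sum_{l<d}|u_l(0)|\frac{|z|^l}{l!}+\|Lu\|_{5A}\frac{|z|^d}{d!}\Big).$$
By (6), (12) and $x^d/d!\le e^x$, this gives $\|u\|_{5A}\le e^{CA\Omega}\|u\|_A$. By (3), $u$ has at most $CA\Omega$ zeros in $[-A,A]$. By Rolle's theorem, $g$ takes any value at most $CA\Omega+2$ times there. The optimality condition now gives the first bound in (4).

For the second bound, (5), (10) and Cauchy's formula give
$$\|u\|_{5A_i}\le Ce^{(5A_i+1)^2}\sum_{j\ge i}\alpha_jb_j\le Ce^{(5A_i+1)^2}b_M^2\delta.$$
Since $b_M\le1+2\sum_lA_l^2$, the bound follows from (3) and (6) in the same way.

Finally, the inputs that satisfy (4) form a weakly compact set. The convex hull of their rate regions is therefore compact, and it is closed under lowering rates. Its support function equals that of the capacity region at all positive $\lambda$, and by continuity at all nonnegative $\lambda$. The two sets are thus equal. ∎

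### B. Harvesting nodes without a buffer

Now let node $i$ harvest energy $Y_i$ in a slot, so that $X_i^2\le Y_i$. The vectors $Y=(Y_1,\dots,Y_M)$ are i.i.d. in time, have finite mean, and are known to all encoders and the decoder. A *policy* assigns independent input laws to each value of $Y$. The capacity region is obtained by averaging the mutual informations of Section II over $Y$ [1, Theorem 2].

***Theorem 2:*** A policy that maximizes a weighted sum rate with positive weights uses, in almost every state, at most
$$C\big(1+Y_{\max}+\sqrt{Y_{\max}\ln M}\big)$$
mass points per node, where $Y_{\max}=\max_iY_i$. The capacity region is the closed convex hull of the rates of policies that obey this bound.

*Proof:* The weighted sum rate of a policy is the expectation of (1). By the measurable maximum theorem, some policy is $\lambda$-optimal in every state. Hence every optimal policy is $\lambda$-optimal in almost every state. Apply Theorem 1 with $A_i=\sqrt{Y_i}$ and compare support functions as above. ∎

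## IV. Sum capacity with equal peak constraints

Let $A_i=A$ for all $i$. From here on we divide the channel by $2A$. The inputs then lie in $I=[-\frac12,\frac12]$. The noise $Z$ has standard deviation $s=1/(2A)$ and density $\varphi_s$. We write $S=S_M$ and $n=M-1$. Maximizing the sum rate means maximizing $h(S+Z)$.

An input is *antipodal* if it is uniform on $\{\pm\frac12\}$. Let $B_n$ be a sum of $n$ independent antipodal inputs. Let $U^*$ maximize
$$h(U+B_n+Z)\tag{13}$$
over the laws of $U$ on $I$, all summands being independent. This functional is strictly concave, because convolution with the law of $B_n+Z$ is injective. So the law of $U^*$ is unique and symmetric. We call the inputs *canonical* if one of them has the law of $U^*$ and the others are antipodal.

***Theorem 3:*** Let $A>0$ and $M\ge2$. Among independent inputs that are symmetric about zero, the sum rate is maximized exactly by the canonical inputs.

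The proof needs two lemmas. For a function $G$, write $\Delta G(x)=G(x+\frac12)-G(x-\frac12)$.

***Lemma 1:*** Let $X_1,\dots,X_M$ be independent and symmetric on $I$. There are symmetric variables $U_1=X_1,U_2,\dots,U_M$ on $I$ such that $U_j+B_{j-1}$ and $S_j$ have the same law modulo 1, and the following holds. If $G$ is even and continuous, $\kappa\ge0$, and $\Delta G(x)-\kappa x$ is nondecreasing, then
$$\mathbf EG(U_M+B_n)-\mathbf EG(S)\ge\frac\kappa2\sum_{j\ge2}\mathbf E\big[\tfrac12-\max(|U_{j-1}|,|X_j|)\big].\tag{14}$$
Here $U_{j-1}$ is independent of $X_j$. If $\Delta G$ is strictly increasing and the left side is zero, then at most one input is not antipodal.

*Proof:* Condition on $|U_{j-1}|$ and $|X_j|$. Call the larger value $a$ and the smaller $b$. Put $x_\pm=a\pm b-\frac12\in I$, and let $U_j$ take each of $x_+,-x_+,x_-,-x_-$ with probability $\frac14$. Then $U_j+B_1$ and $U_{j-1}+X_j$ agree in law modulo 1. Since $\Delta G$ is odd, we have conditionally
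$$\mathbf EG(U_j+B_1)-\mathbf EG(U_{j-1}+X_j)=\tfrac14[\Delta G(-x_-)-\Delta G(x_+)]\ge\tfrac\kappa4(1-2a).$$
Convolving $G$ with the symmetric law of the other summands preserves the hypotheses. Summing over $j$ gives (14).

If $\Delta G$ is strictly increasing, equality forces $a=\frac12$ almost surely at every step. By independence, one of $U_{j-1}$ and $X_j$ is then antipodal, and $U_j$ has the law of the other. The last claim follows by induction. ∎

***Lemma 2:*** Let $q$ be the density of $U+B+Z$, where $U\in I$ and $B$ is a sum of $n$ independent, possibly biased, variables on $\{\pm\frac12\}$. Put $G(x)=-\mathbf E\ln q(x+Z)$. Then $\Delta G$ is strictly increasing.

*Proof:* Write $q=\sum_kp_kq_k$, where $p_k=P(B=k-n/2)$ and $q_k$ is the density of $U+k-n/2+Z$. The quantity $y+s^2(\ln q_k)'(y)$ is a posterior mean, so it lies in $k-n/2+I$. Hence $q_l/q_k$ is nondecreasing for $k<l$. The sequence $p_k$ is log-concave. So for $y<y'$,
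$$q(y'-1)q(y)-q(y-1)q(y')=\sum_{k<l}(p_kp_{l-1}-p_{k-1}p_l)\big(q_l(y')q_k(y)-q_l(y)q_k(y')\big)\ge0.$$
Thus $\ln q(y-1)-\ln q(y)$ is nondecreasing. It is not constant, because $q$ is a probability density. Its Gaussian average is therefore strictly increasing. ∎

*Proof of Theorem 3:* Take $G$ from Lemma 2 with $U=U^*$ and $B=B_n$. This $G$ is even. Gibbs' inequality, Lemma 1 and the optimality condition for $U^*$ give, in turn,
$$h(S+Z)\le\mathbf EG(S)\le\mathbf EG(U_M+B_n)\le h(U^*+B_n+Z).$$
If equality holds, then $n$ of the inputs are antipodal by Lemma 1. The remaining one maximizes (13). ∎

For many users the symmetry assumption can be removed, and the mass points can be counted.

***Theorem 4:*** Fix $A>0$. There is an $M_0(A)$ such that, for $M\ge M_0(A)$, independent inputs achieve the sum capacity if and only if they are canonical. As $M\to\infty$,
$$\frac A\pi\sqrt{\ln(M/4)}<|\operatorname{supp}U^*|\le(1+o(1))\frac A\pi\sqrt{\ln M}.$$

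The proof is in Appendix A.

For large $M$, the nonconcave sum capacity problem thus reduces to the concave problem (13). Theorems 1 and 4 together show that, for fixed $A$, the largest support of a $\lambda$-optimal input with positive weights has order exactly $\sqrt{\ln M}$.

Theorem 4 also applies in each state of Section III-B when the nodes share one harvesting process with finitely many values, as in the examples of [1]. For large $M$, in a slot with energy $y>0$, all nodes but one send $\pm\sqrt y$. The remaining node uses $(1+o(1))\sqrt{y\ln M}/\pi$ points.

## V. Conclusions

We bounded the number of mass points needed anywhere in the capacity region of a peak-limited GMAC. For equal amplitudes and many users we found the structure of the sum-optimal inputs and their asymptotic support size. This shows that the bound has the correct order in $M$.

We do not claim that the term $A^2$ in (4) is sharp, and for one user it is not. We have not computed $M_0(A)$. Below that threshold, we have proved the canonical inputs optimal only among symmetric inputs.

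## Appendix A: Proof of Theorem 4

Constants may now depend on $A$. The notation $\tilde O$ hides a fixed power of $\ln M$, and *negligible* means smaller than every power of $1/M$. Put
$$v=\frac M4,\qquad e(x)=e^{2\pi\mathrm ix},\qquad w_k=e^{-4\pi^2s^2k^2},\qquad K=\frac A\pi\sqrt{\ln v}.$$
Thus $vw_k\ge1$ exactly when $|k|\le K$.

For independent inputs on $I$, define
$$m_i=\mathbf EX_i,\quad m=\mathbf ES,\quad d_i=\tfrac14-\operatorname{Var}X_i=\mathbf E(\tfrac14-X_i^2)+m_i^2,\quad D=\sum_id_i,$$
$$a_k=\mathbf E\,e(kS),\qquad c_k=\mathbf E[(S-m)e(kS)]\qquad(k\in\mathbb Z).$$
Let $f$ be the density of $S+Z$, let $\gamma$ be the $\mathcal N(m,v)$ density, and put $z=(y-m)/\sqrt v$. The periodic functions
$$P(y)=\sum_l f(y+l),\qquad Q(y)=\sum_l(y+l-m)f(y+l)$$
have the Fourier series
$$P(y)=\sum_k\sqrt{w_k}\,a_ke(-ky),\qquad Q(y)=\sum_k\sqrt{w_k}\,(c_k+2\pi\mathrm is^2ka_k)e(-ky).$$

Let $\theta_0$ be the 1-periodic function equal to $x$ on $(-\frac12,\frac12)$. Put $\theta_1=\theta_0*\varphi_s$ and $\theta=\theta_1*\varphi_s$. Then $\theta$ is odd and $\theta(\pm\frac12)=0$. The function $1-\theta'$ is a periodized Gaussian density, so $1-\theta'\ge\kappa$ for some $\kappa>0$.

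We use two facts repeatedly.

- Hoeffding's inequality gives $f,|f'|\le Ce^{-cz^2}$, and Jensen's inequality gives $|\ln f|\le Cv(1+z^2)$. So the range $|z|>\ln v$ contributes negligibly to the integrals below. We call $|z|\le\ln v$ the *central zone*.
- For bounded 1-periodic $\psi$ and fixed $l$, Poisson summation shows that $\int\gamma z^l\psi\,dy$ equals $\big(\int\gamma z^l dy\big)\int_0^1\psi$ up to a negligible error.

***Lemma 3:*** Suppose $D=O(1)$. Then $P$, $Q$ and their derivatives of each fixed order are $O(1)$. Uniformly for $|z|\le2\ln v$,
$$f=\gamma\Big[P+\frac{zQ}{\sqrt v}+\tilde O(v^{-1})\Big],\qquad f'=\gamma\Big[P'+\frac{z(Q'-P)}{\sqrt v}+\tilde O(v^{-1})\Big].$$

*Proof:* For $x\in I$ we have $|e(kx)-(-1)^k|\le4\pi|k|(\frac14-x^2)$. Interpolating $e(\tau x)$ linearly between $x=\pm\frac12$ gives, for complex $|\tau|\le1$,
$$\mathbf E[e(kX_i)e(\tau(X_i-m_i))]=(-1)^ke(-\tau m_i)(\cos\pi\tau+2\mathrm im_i\sin\pi\tau)+O((1+|k|)d_i).\tag{15}$$
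Let $E_k(\tau)$ be the product of the left sides over $i$. Let $\chi(\tau)=2\mathrm i(\tan\pi\tau-\pi\tau)=O(|\tau|^3)$. For $|\tau|\le\frac14$, the right side of (15) equals $(-1)^k\cos(\pi\tau)e^{m_i\chi(\tau)}[1+O((1+|k|)d_i)]$. Hence
$$E_k(\tau)=\cos^M(\pi\tau)\,e^{m\chi(\tau)}\,\Theta_k(\tau),$$
where $\Theta_k$ is analytic and bounded by $e^{C(1+|k|)}$ on this disc. In particular
$$\Theta_k(\tau)=a_k+2\pi\mathrm ic_k\tau+O(|\tau|^2e^{C|k|}),\tag{16}$$
and $c_k=O(e^{C|k|})$. This proves the bounds on $P$ and $Q$. Note also that $\sum_i|m_i|\le\sqrt{MD}=O(\sqrt v)$.

Shift the line of Fourier inversion by $-\mathrm i\eta$, where $\eta=z/(2\pi\sqrt v)$. With $\tau=t-\mathrm i\eta$,
$$f(y)=\sum_ke(-ky)\int_{-1/2}^{1/2}E_k(\tau)\,e^{-2\pi^2s^2(k+\tau)^2}e(-\tau(y-m))\,dt.$$
The last factor has modulus at most 1. For $|t|\ge\frac15$, (15) gives $|E_k|\le0.9^Me^{C\sqrt M+C|k|}$. For $v^{-1/2}\ln^2v\le|t|\le\frac15$, the factorization gives $|E_k|\le Ce^{-c\ln^4v+C|k|}$. After summation over $k$, both ranges are negligible relative to $\gamma(y)\ge e^{-C\ln^2v}$.

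In the remaining range,
$$\cos^M(\pi\tau)e^{m\chi(\tau)}e(-\tau(y-m))=e^{-2\pi^2vt^2-z^2/2}(1+\tilde O(v^{-1})),$$
$$\Theta_k(\tau)e^{-2\pi^2s^2(k+\tau)^2}=\sqrt{w_k}\,\big[a_k+2\pi\mathrm i\tau(c_k+2\pi\mathrm is^2ka_k)+O(|\tau|^2e^{C|k|})\big].$$
The Gaussian average of $2\pi\mathrm i\tau$ is $z/\sqrt v$, which gives the formula for $f$. For $f'$, insert the factor $-2\pi\mathrm i(k+\tau)$. ∎

### Step 1: Expansion of the entropy

Let $\gamma_*$ be the $\mathcal N(m,v-D+s^2)$ density, and let $\Psi(t)=t\ln t-t+1\ge0$. Then
$$h(f)=\tfrac12\ln\big(2\pi e(v-D+s^2)\big)-\int\gamma_*\Psi(f/\gamma_*).\tag{17}$$
If $D=O(1)$, then $\gamma_*/\gamma=1+\tilde O(v^{-1})$ in the central zone. Put
$$\Lambda=v\int_0^1(P-1)^2=v\sum_{k\ne0}w_k|a_k|^2,\qquad\|c\|^2=\sum_{k\ne0}w_k|c_k|^2.$$
Suppose that also $\Lambda=O(1)$. Splitting the Fourier series at $|k|=2K$ shows that $P-1$ and $P'$ are uniformly $\tilde O(v^{-1/2})$. It also shows that $\int_0^1Q^2=\|c\|^2+\tilde O(v^{-1/2})$. Lemma 3 and $\Psi(t)=\frac12(t-1)^2+O(|t-1|^3)$ then give
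$$h(f)=\tfrac12\ln(2\pi ev)+\frac{s^2-D-\Lambda-\|c\|^2}{2v}+\tilde O(v^{-3/2}).\tag{18}$$

As a benchmark take $U_0+B_n$, with $U_0$ uniform on $I$. It has $D=\frac16$ and $\Lambda=0$. Its coefficients $c_k$ are $\hat c_k=(-1)^{kn}\int_Ixe(kx)\,dx$. Put $\beta=\|\hat c\|^2=\mathbf E[U_0\theta(U_0)]$.

From now on the inputs achieve the sum capacity. Comparing (17) with the benchmark gives $D=O(1)$ and $\int\gamma_*\Psi(f/\gamma_*)=O(1/v)$. Since $\Psi(t)\ge c(t-1)^2$ for bounded $t$, Lemma 3 gives $\Lambda=O(1)$. So (18) applies, and
$$D+\Lambda+\|c\|^2\le\tfrac16+\beta+\tilde O(v^{-1/2}).\tag{19}$$

### Step 2: All users but one are nearly antipodal

Multiply each input by an independent fair sign, and mark the resulting quantities by $\circ$. Then $D^\circ=D-\sum_im_i^2$. Each characteristic function is replaced by its real part, and $\chi$ is imaginary on the real axis. Hence $|\Theta_k^\circ(\tau)|\le|\Theta_k(\tau)|$ for real $\tau$. Taking $\tau=0$ and $\tau=v^{-1/4}$ in (16) gives
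$$|a_k^\circ|\le|a_k|,\qquad|c_k^\circ|\le|c_k|+v^{1/4}|a_k|+Cv^{-1/4}e^{C|k|}.$$
Therefore $\|c^\circ\|\le\|c\|+O(v^{-1/4})$.

Let $G(x)=x^2-2x\theta(x-n/2)$. This function is even, and $(\Delta G)'\ge2\kappa$. The Fourier series of $\theta$ gives $\sum_kw_kc_k^\circ\overline{\hat c_k}=\mathbf E[S^\circ\theta(S^\circ-n/2)]$. Expanding $\|c^\circ-\hat c\|^2\ge0$, we obtain
$$D^\circ+\|c^\circ\|^2\ge v-\mathbf EG(S^\circ)-\beta.$$
Put $\psi(x)=x^2-2x\theta(x)$. Then $\mathbf EG(U+B_n)=n/4+\mathbf E\psi(U)$ and $\mathbf E\psi(U_0)=\frac1{12}-2\beta$. Lemma 1, applied to the symmetrized inputs in any order, yields
$$D^\circ+\|c^\circ\|^2\ge\tfrac16+\beta-\big[\mathbf E\psi(U_M)-\mathbf E\psi(U_0)\big]+\kappa\sum_{j\ge2}\mathbf E\min\big(\tfrac12-|U_{j-1}|,\tfrac12-|X_j|\big).\tag{20}$$

We first bound the bracket. We have $|\mathbf Ee(kU_M)|=|a_k^\circ|$, and this is $O(v^{-3/8})$ for $0<|k|\le K/2$ because $\Lambda=O(1)$. The Erdős–Turán inequality [18] states that, for a probability measure $\mu$ on $\mathbb R/\mathbb Z$, any arc $J$ and any integer $l\ge1$,
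$$\big|\mu(J)-|J|\big|\le C\Big(\frac1l+\sum_{k=1}^l\frac{|\hat\mu(k)|}k\Big).$$
So the distribution functions of $U_M$ and $U_0$ differ by $O(1/K)$. Parseval's identity for their difference gives $\sum_{k\ne0}|a_k^\circ|^2/k^2=O(K^{-2})$. Since $\psi$ is smooth and even, its periodic extension from $I$ has Fourier coefficients $O(k^{-2})$. By Cauchy–Schwarz, the bracket in (20) is at most
$$Cv^{-3/8}+C\sum_{|k|>K/2}|a_k^\circ|/k^2=O(K^{-3/2}).$$

We next choose the order of the users. We have $a_1\to0$, while $\sum_i(1-|\mathbf Ee(X_i)|)\le CD=O(1)$. Hence for large $M$ some user has $|\mathbf Ee(X_i)|\le\frac12$. Call it user 1. Then $|\mathbf Ee(U_j)|\le\frac12$ for all $j\ge1$. Since $1+\cos2\pi x\le2\pi(\frac12-|x|)$ on $I$, we get $\mathbf E(\frac12-|U_j|)\ge1/(4\pi)$.

On $[0,\frac12]^2$ we have $\min(x,y)\ge2xy$. So the $j$th term of the sum in (20) is at least $\mathbf E(\frac14-X_j^2)/(2\pi)$. Combining this with (19), we obtain
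$$\Lambda+\sum_{j\ge2}d_j=O(K^{-3/2}).\tag{21}$$

### Step 3: Users $2,\dots,M$ are binary

Fix $j\ge2$. Let $r$ be the density of $S-X_j+Z$, and mark its associated quantities by a tilde. All estimates in this step are uniform in $j$.

For $|k|\le2K$, (21) gives $|\mathbf Ee(kX_j)|\ge1-CKd_j\ge\frac12$, so $|\tilde a_k|\le2|a_k|$. Thus $\tilde P-1$ and $\tilde P'$ are $\tilde O(v^{-1/2})$, and
$$\Big|\int_0^1\tilde P'(y-x)(P(y)-1)\,dy\Big|\le\frac{CK\Lambda}v+O(v^{-3})=o(1/v).\tag{22}$$

For fixed $k\ne0$, (21) gives $\prod_{i\ge2}\mathbf Ee(kX_i)=(-1)^{kn}+o(1)$. Since $a_k\to0$, it follows that $\mathbf Ee(kX_1)\to0$. Hence $X_1$ tends to $U_0$ in law. Now
$$c_k=\sum_i\mathbf E[(X_i-m_i)e(kX_i)]\prod_{l\ne i}\mathbf Ee(kX_l),$$
and the $i$th term is $O(|k|d_i)$. Therefore $c_k=\hat c_k+o(1)$, and likewise $\tilde c_k=(-1)^k\hat c_k+o(1)$. Dominated convergence of the Fourier series gives, uniformly in $y$,
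$$Q(y)=\theta_1(y-\tfrac n2)+o(1),\qquad(\tilde Q'-\tilde P)(y)=-\sum_l\varphi_s(y-\tfrac n2+l)+o(1).\tag{23}$$

The function (2) for user $j$ satisfies
$$g'(x)=\frac{x-m_j}v+\int r'(y-x)\ln\frac{f(y)}{\gamma(y)}\,dy.$$
For $x\in I$ and $y$ in the central zone, Lemma 3 gives
$$r'(y-x)=\gamma(y)\Big[\tilde P'(y-x)+\frac z{\sqrt v}(\tilde Q'-\tilde P)(y-x)+\tilde O(v^{-1})\Big],$$
$$\ln(f/\gamma)=P-1+\frac{zQ}{\sqrt v}+\tilde O(v^{-1}).\tag{24}$$
In the first formula we replaced the Gaussian factor belonging to $r$ by $\gamma(y)$. This is allowed because their ratio is $1+\tilde O(v^{-1/2})$ and the bracket is $\tilde O(v^{-1/2})$.

Multiply the two expansions and integrate. The terms linear in $z$ are negligible. By (22) and (23),
$$vg'(x)=x-\theta(x)+o(1)\qquad\text{uniformly on }I.$$
The limit is odd and strictly increasing. Any interior critical point $x$ of $g$ is therefore $o(1)$, and it satisfies $v[g(\frac12)-g(x)]\ge\kappa/8-o(1)>0$. So $g$ has no interior maximizer, and $X_j\in\{\pm\frac12\}$.

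### Step 4: The binary users are unbiased

Suppose two binary users have different biases, and replace both biases by their average. The law of their sum changes by a positive multiple of $\delta_{-1}-2\delta_0+\delta_1$. The function $G$ of Lemma 2 for the new inputs has positive second differences. Hence
$$h(S+Z)\le\mathbf EG(S)<\mathbf EG(S_{\rm new})=h(S_{\rm new}+Z),$$
a contradiction. So $P(X_j=\frac12)=\frac12+b$ for all $j\ge2$, and (21) gives $b=o(v^{-1/2})$.

Suppose $b\ne0$. For $-1\le t\le1$, give the binary users the parameter $p=\frac12+tb$, and put $\bar p=1-p$. Give user 1 the mixture $\mu_t$ of the laws of $X_1$ and $-X_1$ with weights $(1\pm t)/2$. The output entropy $H(t)$ is even and continuous. We show that $H''<0$ on $(-1,1)$. This implies $H(0)>H(1)$, which contradicts optimality.

In the rest of this step, $f,m,\gamma,z$ refer to the inputs at time $t$. All estimates are uniform in $t$, since $D=O(1)$ along the path.

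Define $T\psi(y)=p\psi(y+\frac12)+\bar p\psi(y-\frac12)$, and let $*$ on an operator denote its adjoint. Put
$$f_l=(T^*)^{n-l}(\mu_t*\varphi_s),\quad\nu=(T^*)^{n-1}(\dot\mu_t*\varphi_s),\quad\ell=-\ln f,\quad\eta=\Delta^*f_1/f,$$
where dots denote derivatives in $t$. Then $f=f_0$ and
$$\dot f=nbf\eta+T^*\nu,\qquad\ddot f=n(n-1)b^2(\Delta^*)^2f_2+2nb\,\Delta^*\nu.$$
Below we construct a solution $\xi=\eta+\zeta$ of $T\xi=\Delta\ell$ with at most exponential growth. For this solution,
$$\int\ell\,(\Delta^*)^2f_2=\int f\eta\xi,\qquad\int\ell\,\Delta^*\nu=\int\dot f\xi-nb\int f\eta\xi.$$
Substitute these into $H''=-\int\dot f^2/f+\int\ddot f\ell$ and complete the square in $\dot f$. This gives
$$H''\le nb^2\int f\,[n\xi^2-(n+1)\eta\xi]=nb^2\int f\,[-\eta^2+(n-1)\eta\zeta+n\zeta^2].\tag{25}$$

We first estimate $\eta$. Let $B$ be the sum of the binary inputs. Differentiating the binomial weights in $p$ gives
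$$np\bar p\,\eta(y)=y-\mathbf EB-\mathbf E[X_1+Z\mid S+Z=y].$$
For $|z|\le2\ln v$, the binomial weights within distance $\ln^2v$ of $y$ agree up to a factor $1+\tilde O(v^{-1/2})$. The other weights contribute negligibly to the conditional expectation, because of the Gaussian tails of $Z$. The conditional expectation is thus a bounded 1-periodic function plus $\tilde O(v^{-1/2})$. Since $np\bar p=v+O(1)$,
$$\eta=z/\sqrt v+\tilde O(v^{-1}),\qquad\Delta\eta=1/v+\tilde O(v^{-3/2}).\tag{26}$$

With $\eta_\pm=\eta(y\pm\frac12)$, the definitions give
$$f_1(y)=f(y+\tfrac12)(1+\bar p\eta_+)=f(y-\tfrac12)(1-p\eta_-).$$
So the equation for $\zeta$ is $T\zeta=\rho$, where
$$\rho=\ln(1+\bar p\eta_+)-\ln(1-p\eta_-)-p\eta_+-\bar p\eta_-.$$
By Taylor's formula and (26), in the central zone $\rho=\rho_0+\tilde O(v^{-2})$, with
$$\rho_0=\frac{(p-\bar p)(z^2/2-1)}v+\frac{z^3-3z}{12v^{3/2}}.$$
In that zone we also have $T\rho_0=\rho_0+\tilde O(v^{-2})$.

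Set $\zeta=\rho_0$ on $[m-\frac12,m+\frac12)$, and solve $T(\zeta-\rho_0)=\rho-T\rho_0$ outward in unit steps. Each step multiplies the previous value by a factor of modulus at most $1+C|b|$. As $b=o(v^{-1/2})$, we get $|\zeta|\le v^{-3/2+o(1)}$ in the central zone. Outside it, $|\zeta|$ is at most $e^{|z|}$ times a polynomial in $v$ and $|z|$. Therefore $n\int f\zeta^2=o(1/v)$.

Apply Lemma 3 and (26) with one binary user fewer. They give $\Delta^*f_2=\gamma\,[P_1z/\sqrt v+\tilde O(v^{-1})]$ in the central zone, where $P_1$ is bounded and periodic. Both $z^2/2-1$ and $z^3-3z$ are orthogonal to $z$ under $\gamma$. Hence
$$\int f\eta\zeta=\int(\Delta^*f_2)\,\rho=\tilde O(v^{-5/2}).$$
Finally, $\int f\eta^2=(1+o(1))/v$. So the right side of (25) is negative for large $M$, as required.

We conclude that $b=0$. User 1 then maximizes (13), so every maximizer is canonical. A maximizer exists, and all canonical inputs have the same sum rate. This proves the first assertion of Theorem 4.

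### Step 5: The support of $U^*$

Now $X_1=U^*$, $m=0$ and $a_k=(-1)^{kn}\mathbf Ee(kU^*)$.

*Lower bound.* By (21) and Cauchy–Schwarz,
$$\sum_{0<|k|\le K}|a_k|\le(2K\Lambda)^{1/2}\to0.$$
The matrix $\big(\mathbf Ee((k-l)U^*)\big)_{0\le k,l\le\lfloor K\rfloor}$ is therefore strictly diagonally dominant, and hence nonsingular. It is a sum of one rank-one matrix per mass point. So $U^*$ has more than $K$ mass points.

*Upper bound.* Let $r$ be the density of $B_n+Z$. Let $F=v(g-h(f))$, where $g$ is the function (2) for user 1. Then $F$ is even and entire, nonpositive on $I$, and zero on the support of $U^*$. Gibbs' inequality and (18) give
$$\int_I|F|\le v\,[h(f)-h(U_0+B_n+Z)]=O(1).\tag{27}$$

Let $\varrho=\ln(f/\gamma)-(P-1)-yQ/v$. By (24), $\varrho=\tilde O(v^{-1})$ in the central zone. It is $O(v+y^2)$ elsewhere. Substituting into (2),
$$F(x)=\text{const}-v\sum_{k\ne0}(-1)^{kn}w_ka_ke(-kx)+\frac{x^2}2-\int\varphi_s(y-x)\,yQ(y+\tfrac n2)\,dy-v\int r(y-x)\varrho(y)\,dy.\tag{28}$$

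Fix $0<\varepsilon<\frac14$ and put $d=\lceil(1+\varepsilon)K\rceil$. Write $F=F_0+F_1$, where the trigonometric polynomial $F_0$ consists of the constant and the terms with $|k|\le d$.

On any fixed disc $|x|\le R$, the terms with $|k|>d$ sum to $o(1)$. Also $|r(y-x)|\le e^{(\operatorname{Im}x)^2/(2s^2)}r(y-\operatorname{Re}x)$. Hence $|F_1|\le K^C$ on this disc for large $M$. By (27), the coefficients of $F_0$ are then at most $K^C$. Enlarging $C$, we have on each fixed disc
$$|F_1(x)|\le K^C,\qquad|F(x)|\le K^Ce^{2\pi d|\operatorname{Im}x|}.\tag{29}$$

The laws of $B_n$ and $B_n+1$ are within $O(v^{-1/2})$ in total variation. So (23) and (28) give, for fixed real $x$,
$$F(x+1)-F(x)=x+\tfrac12-\theta(x)+o(1).$$
Take $x=-\frac12+\varepsilon$ and use the evenness of $F$. For large $M$,
$$\max\big(|F(\tfrac12-\varepsilon)|,|F(\tfrac12+\varepsilon)|\big)\ge\kappa\varepsilon/3.\tag{30}$$
By (3), (29) and (30), $F$ has at most $50\varepsilon d$ zeros within distance $\varepsilon$ of each endpoint of $I$.

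Let $l=\lceil\varepsilon d\rceil$, and suppose $F$ has at least $2d+1+l$ zeros in $[-\frac12+\varepsilon,\frac12-\varepsilon]$. By Rolle's theorem, $F^{(l)}$ has at least $2d+1$ zeros there.

The map $x\mapsto e(x)$ is injective on the rectangle $|\operatorname{Re}x|\le(1-\varepsilon)/2$, $|\operatorname{Im}x|\le1$. In the variable $e(x)$, the function $e(dx)F_0^{(l)}(x)$ is a polynomial of degree at most $2d$. It interpolates $-e(dx)F_1^{(l)}(x)$ at the images of these $2d+1$ zeros. The nodes stay at distance at least $c_\varepsilon>0$ from the image of the boundary of the rectangle. Newton's interpolation formula, with Cauchy's integral for the divided differences, therefore gives
$$\sup_{\mathbb R}|F_0^{(l)}|\le C_\varepsilon^d\sup_{|x|\le2}|F_1^{(l)}|.$$
For any fixed $R$ and large $M$, (29) and Cauchy's estimate bound the last supremum by $K^Cl!R^{-l}$. Since $F$ has at least $l$ zeros in $I$, the interpolation remainder formula gives
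$$\sup_{[-1,1]}|F|\le\frac{2^l}{l!}\sup_{[-1,1]}|F^{(l)}|\le K^C(1+C_\varepsilon^d)(2/R)^l.$$
If $R$ is large enough in terms of $\varepsilon$, the right side tends to zero. This contradicts (30).

Thus $F$ has at most $2d+l+100\varepsilon d$ zeros in $I$. Each interior mass point of $U^*$ is a zero of order at least two. Hence, for large $M$,
$$|\operatorname{supp}U^*|\le(1+51\varepsilon)d+3.$$
Since $\varepsilon$ is arbitrary and $K\sim(A/\pi)\sqrt{\ln M}$, the upper bound follows. ∎
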